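# An Integration-Free Proof of the Jacobian Formula for Local Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jordan and Dimakis identifies the local Lipschitz constant of a nonsmooth vector-valued function with the supremal norm of its generalized Jacobian. We deduce it from Rademacher's theorem using only the intermediate value theorem and the fact that Lipschitz maps preserve null sets. The deduction involves no integral, smoothing or dual norm. The theorem is printed for all open domains, and in that form it is false, even for a ReLU network on a connected domain. We prove an identity that holds on every open domain and is exactly the printed formula when the domain is convex.

## 1 Introduction

This paper concerns the quantity

$$\sup_{x\neq y\in\mathcal X}\frac{\|f(y)-f(x)\|_\beta}{\|y-x\|_\alpha},$$

where $f$ is a vector-valued Lipschitz function, $\mathcal X\subseteq\mathbb R^d$ is open, and both norms are arbitrary. When $f$ is a neural network, a bound on this quantity certifies robustness to input perturbations.

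The exact algorithms LipMIP [1], LipBaB [2] and ExLipBaB [3] compute it by maximizing a Jacobian norm. All three rest on Theorem 1 of Jordan and Dimakis [1]. The hard half of that theorem turns a steep chord of $f$ into a point with a large derivative. Rademacher's theorem alone does not provide such a point. It says nothing about the size of the derivative, and $f$ may be nondifferentiable along the entire chord.

The shortest proofs we know solve this problem by Lebesgue integration, either along a generic line or against a smoothing kernel. We instead shift the chord slightly and take the last point at which $f$ crosses a linear barrier. The shift is a Lipschitz function of the crossing point. Hence only a null set of shifts can lead to a point of nondifferentiability.

The paper contributes the following:

- A short, integration-free deduction of the formula from Rademacher's theorem, for all Lipschitz functions, dimensions and norms.
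- A counterexample to the printed statement on a nonconvex domain. The same short proof gives the correct statement for every open domain.

## 2 Generalized Jacobians and Lipschitz Constants

Fix norms $\|\cdot\|_\alpha$ on $\mathbb R^d$ and $\|\cdot\|_\beta$ on $\mathbb R^m$, and a nonempty open set $\mathcal X\subseteq \mathbb R^d$. In the notation of [1], the Jacobian of $f$ at $x$ is $\nabla f(x)^T$, and $\|A\|_{\alpha,\beta}:=\sup_{\|v\|_\alpha\le1}\|Av\|_\beta$.

**Definition 1.** The **local Lipschitz constant** of $f:\mathcal X\to\mathbb R^m$ is

$$L^{(\alpha,\beta)}(f,\mathcal X):=\sup_{x\ne y\in\mathcal X}\frac{\|f(y)-f(x)\|_\beta}{\|y-x\|_\alpha},$$

and $f$ is Lipschitz if it is finite. The **segment Lipschitz constant** $L^{(\alpha,\beta)}_{\rm seg}(f,\mathcal X)$ is the same supremum taken over the pairs whose segment $[x,y]$ lies in $\mathcal X$.

On a convex domain the two definitions coincide.

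**Definition 2** (Clarke [4, 5]). The **generalized Jacobian** $\delta_f(x)$ is the convex hull of all limits of sequences $\nabla f(x_i)$, where $x_i\to x$ and $f$ is differentiable at each $x_i$. We put $\delta_f(\mathcal X):=\bigcup_{x\in\mathcal X}\delta_f(x)$.

**Theorem 1.** *Let $f:\mathcal X\to\mathbb R^m$ be Lipschitz, and let $N\subseteq\mathcal X$ be any null set containing the points where $f$ is not differentiable. Then*

$$L^{(\alpha,\beta)}_{\rm seg}(f,\mathcal X)=\sup_{G\in\delta_f(\mathcal X)}\|G^T\|_{\alpha,\beta}=\sup_{z\in\mathcal X\setminus N}\|\nabla f(z)^T\|_{\alpha,\beta}.\tag{1}$$

*In particular, if $\mathcal X$ is convex, then*

$$L^{(\alpha,\beta)}(f,\mathcal X)=\sup_{G\in\delta_f(\mathcal X)}\|G^T\|_{\alpha,\beta}.\tag{2}$$

Rademacher's theorem guarantees that such a set $N$ exists, and this is its only role. The full proof is in Appendix A.

## 3 ReLU Networks and Nonconvex Domains

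**The missing hypothesis:** Equation (2) is asserted in [1] for every open set. The argument there bounds derivatives along $[x,y]$ by a supremum over $\mathcal X$, which presupposes $[x,y]\subseteq\mathcal X$. Without a hypothesis on the domain, the two sides of (2) can differ by an arbitrarily large factor. Write $\sigma(t):=\max(t,0)$.

**Proposition 1.** *For $k>1$, consider the ReLU network and connected open set*

$$f(x)=\sigma(x_1)-\sigma\big(\sigma(x_1)-\sigma(kx_2)\big),\qquad \mathcal X=\{x_2<0\}\cup\{x_1<kx_2\}\subseteq\mathbb R^2 .$$

*With any $\ell_p$ norm on the inputs and the absolute value on the output, the right side of (2) equals $1$ and the left side is at least $k$.*

The printed statement therefore cannot be proved as it stands. Theorem 1 shows that it holds for a given $f$ and $\mathcal X$ precisely when the two constants of Definition 1 agree. This includes balls, boxes and interiors of polytopes, which are the domains on which the algorithms are run.

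**Piecewise affine functions:** A ReLU network is affine on each of finitely many full-dimensional polyhedra covering $\mathbb R^d$. The part of $\mathcal X$ lying on their boundaries can serve as $N$, so even Rademacher's theorem is unnecessary. For convex $\mathcal X$, Theorem 1 then gives the formula used in [2, 3]: the Lipschitz constant is the largest Jacobian norm among the pieces that meet $\mathcal X$.

## 4 Related Work

**Earlier Proofs:** The identity itself is classical, and our contribution is the proof. Equation (2) follows from Clarke's mean value theorem [5, Proposition 2.6.5], but that theorem contains the whole difficulty. On nonconvex domains, the scalar Euclidean case of (1) is usually phrased in terms of geodesic distance [6, Lemma 2.1].

The argument in [1] combines a lemma on directional derivatives, dual norms, and integration of absolutely continuous functions. Two shorter arguments are standard. The first integrates along generic nearby segments [4, 5]. The second smooths $f$ by convolution, as in the theory of $W^{1,\infty}$ [7, Section 4.2.3]. A recent treatment for neural networks also passes through $W^{1,\infty}$ [8, Proposition 2.4]. The table lists what each route needs for the hard inequality, once differentiability almost everywhere is known.

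| | Handling the null set | Relating the chord to a derivative | Returning to the original chord |
|---|---|---|---|
| Generic segments | Fubini's theorem | Lebesgue's fundamental theorem of calculus | Limit of segments |
| Smoothing | Convolution and dominated convergence | Mean value inequality for smooth maps | Limit of smoothings |
| This paper | Covering by cubes | Intermediate value theorem | No limit needed |

Our argument does not assume any mean value theorem, even for smooth functions of one variable. All three routes take Rademacher's theorem as given, and some such input is needed for $\delta_f$ to be nonempty. We make no claim to simplify that theorem, whose usual proofs do use integration.

**Sources of the Technique:** Comparing $\|f(\cdot)-f(x)\|$ with a linear barrier is the textbook approach to the mean value inequality for differentiable maps [9, Section 8.5]. In one variable, taking the last crossing of a level chosen outside the image of an exceptional set is the idea of Zygmund's monotonicity lemma [10, Chapter VI, Section 7]. Showing that a set of contact points is not null by mapping it onto a ball is familiar from the maximum principles of Aleksandrov, Bony [11] and Jensen [12]. We join these ideas through the map $z\mapsto z-g(z)v$ of Lemma 2, which selects the line and the level at once. We are not aware of an earlier proof of the formula along these lines.

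## 5 Conclusion and Future Work

Given Rademacher's theorem, the Jacobian formula follows from one application of the intermediate value theorem. On an arbitrary open set, the supremal Jacobian norm controls only those chords that stay in the set. A Lipschitz certificate for a nonconvex region should therefore be computed on a convex region containing it. It would be useful to quantify the resulting loss for regions that arise in practice, such as unions of balls around data points.

# Appendix

## A Analytical Proofs

### A.1 Definitions and Preliminaries

A subset of $\mathbb R^d$ is **null** if, for every $\eta>0$, it can be covered by countably many axis-parallel cubes of total volume less than $\eta$. A null set contains no ball. Since all norms on a finite-dimensional space are equivalent, being Lipschitz does not depend on the choice of norms.

**Rademacher's theorem** [7, Section 3.1.2]. *A Lipschitz map from an open subset of $\mathbb R^d$ to $\mathbb R^m$ is differentiable outside a null set.*

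We also need the following standard fact.

**Lemma 1.** *If $N\subseteq\mathbb R^d$ is null and $\Phi:N\to\mathbb R^d$ is Lipschitz, then $\Phi(N)$ is null.*

*Proof.* Let $C>0$ be a Lipschitz bound for $\Phi$ in the $\ell_\infty$ norm. If $Q$ is a cube of side $r$, then $\Phi(N\cap Q)$ lies in a cube of side $Cr$. A cover of $N$ of total volume less than $\eta$ thus gives a cover of $\Phi(N)$ of total volume less than $C^d\eta$. ∎

### A.2 Proof of Theorem 1

The next lemma turns a steep chord into a steep point outside any prescribed null set.

**Lemma 2.** *Let $f:\mathcal X\to\mathbb R^m$ be Lipschitz and let $N\subseteq\mathcal X$ be null. Suppose that $[x,y]\subseteq\mathcal X$ and $0<K<\|f(y)-f(x)\|_\beta$, and put $v:=y-x$. Then some $z\in\mathcal X\setminus N$ satisfies*

$$\|f(z+sv)-f(z)\|_\beta>Ks\qquad\text{for all sufficiently small }s>0.$$

*Proof.* Choose $c$ with $0<c<\|f(y)-f(x)\|_\beta-K$, and define on $\mathcal X$ the Lipschitz maps

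$$g(z):=\frac{\|f(z)-f(x)\|_\beta-c}{K},\qquad \Phi(z):=z-g(z)\,v .$$

Then $g(x)<0$ and $g(y)>1$. Since $\mathcal X$ is open, $[x,y]$ is compact and $g$ is continuous, every $p$ in a small ball around $x$ satisfies

$$[p,p+v]\subseteq\mathcal X,\qquad g(p)<0,\qquad g(p+v)>1 .$$

By Lemma 1, we may choose such a $p$ outside $\Phi(N)$.

The continuous function $\tau\mapsto g(p+\tau v)-\tau$ on $[0,1]$ is negative at $0$ and positive at $1$. It therefore has a largest zero $t<1$, and it is positive on $(t,1]$. Put $z:=p+tv$. Since $g(z)=t$, we have $\Phi(z)=p$, and so $z\notin N$. For $0<s\le1-t$, the triangle inequality gives

$$\|f(z+sv)-f(z)\|_\beta\ \ge\ K\big(g(z+sv)-g(z)\big)\ >\ K\big((t+s)-t\big)=Ks. \qquad ∎$$

**Theorem 1 (restated).** *Let $f:\mathcal X\to\mathbb R^m$ be Lipschitz, and differentiable outside the null set $N\subseteq\mathcal X$. Then the three quantities*

$$L:=L^{(\alpha,\beta)}_{\rm seg}(f,\mathcal X),\qquad M:=\sup_{z\in\mathcal X\setminus N}\|\nabla f(z)^T\|_{\alpha,\beta},\qquad S:=\sup_{G\in\delta_f(\mathcal X)}\|G^T\|_{\alpha,\beta}$$

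*are equal. If $\mathcal X$ is convex, they equal $L^{(\alpha,\beta)}(f,\mathcal X)$.*

*Proof.* At every point $z$ of differentiability, and for every $v\in\mathbb R^d$,

$$\|\nabla f(z)^Tv\|_\beta=\lim_{s\downarrow0}\frac{\|f(z+sv)-f(z)\|_\beta}{s}.\tag{3}$$

**$L\le M$:** Let $[x,y]\subseteq\mathcal X$ and $v=y-x$. We may assume $f(x)\ne f(y)$. For any $K$ with $0<K<\|f(y)-f(x)\|_\beta$, Lemma 2 and (3) give a point $z\in\mathcal X\setminus N$ with

$$K\le\|\nabla f(z)^Tv\|_\beta\le M\|v\|_\alpha .$$

Hence $\|f(y)-f(x)\|_\beta\le M\|y-x\|_\alpha$.

**$M\le S$:** For $z\in\mathcal X\setminus N$, the constant sequence in Definition 2 shows that $\nabla f(z)\in\delta_f(z)$.

**$S\le L$:** For small $s$, the segment $[z,z+sv]$ lies in $\mathcal X$, so the limit in (3) is at most $L\|v\|_\alpha$. Thus $\nabla f(z)$, wherever it exists in $\mathcal X$, lies in the ball $\{G:\|G^T\|_{\alpha,\beta}\le L\}$. This ball is closed and convex, so it contains $\delta_f(x)$ for every $x\in\mathcal X$.

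Finally, a convex $\mathcal X$ contains the segment between any two of its points, so in that case $L=L^{(\alpha,\beta)}(f,\mathcal X)$. ∎

### A.3 Proof of Proposition 1

*Proof.* The two open half-planes forming $\mathcal X$ share the point $(-2k,-1)$, so $\mathcal X$ is open and connected. Since $a-\sigma(a-b)=\min(a,b)$, we have

$$f(x)=\min\big(\sigma(x_1),\sigma(kx_2)\big).$$

Hence $f=0$ on $\{x_2<0\}$ and $f(x)=\sigma(x_1)$ on $\{x_1<kx_2\}$. Every gradient in $\mathcal X$ is therefore $0$ or $e_1$, and $e_1$ occurs at $(1,1)$. So the right side of (2) equals $1$.

For $\varepsilon>0$, the points $(k,1+\varepsilon)$ and $(k,-\varepsilon)$ lie in $\mathcal X$ at distance $1+2\varepsilon$. The values of $f$ there are $k$ and $0$. Letting $\varepsilon\to0$ shows that the left side of (2) is at least $k$. ∎
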